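# Secrecy versus Fixed Points: A Tight Trade-off for No Regret Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Hazan and Kale showed that a deterministic learner can efficiently avoid regret against a set of deviations exactly when it can approximate fixed points of their convex combinations. It was later found that a randomized learner needs no such fixed points, provided that its current action is perfectly secret. We determine what happens in between, when each payoff may depend on up to $b$ nats of information about the current action.

First, any inverse polynomial $b$ restores the equivalence, even for randomized learners. Second, consider unit-bounded linear payoffs and $N$ black-box $L$-Lipschitz deviations on a convex set of Euclidean diameter 1 and arbitrary dimension. The optimal regret over $T$ rounds with $Q$ evaluations of the deviations is
$$\Theta\Big(T\min\Big\{1,\sqrt{\tfrac{b\log L}{\log Q}}\Big\}\Big),$$
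up to an additive $O(\sqrt{T\log 2N})$. This holds whenever $L$ exceeds an absolute constant and $Q$ exceeds a fixed polynomial in $N,T,L$. The algorithm rests on a dimension reduction for Brouwer's theorem: a distribution whose displacement is $O(1/\sqrt d)$-subgaussian can be found with $L^{O(d)}$ evaluations, in any dimension.

## 1 Introduction

An agent who repeatedly picks points of a convex set $K\subseteq\mathbb R^n$ has no $\Phi$-regret if no map $\phi\in\Phi$, applied to all of her choices, would have noticeably raised her average payoff. There are two very different accounts of how hard this is to guarantee.

Hazan and Kale [12] proved that, for finite $\Phi$, it is equivalent to approximating fixed points of convex combinations of the maps in $\Phi$. In general it is therefore PPAD-hard. Their agent is deterministic, so the environment knows her action before setting the payoff. Zhang, Anagnostides, Farina and Sandholm [20] showed that the difficulty disappears if she randomizes. She then needs only an *expected* fixed point, a distribution with $\mathbb E[\phi(x)-x]\approx0$, and a short orbit of $\phi$ provides one. This observation underlies much recent work on $\Phi$-regret [1, 9, 21].

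The second account assumes that, given the past, the payoff is independent of the action actually drawn. That assumption fails when an order moves a price, when a forecast influences its subject, or when an opponent glimpses part of a move. In such cases the environment may still learn far less than the whole action, so the first account does not apply either. How much fixed point computation does a given loss of secrecy require?

We measure the loss by the mutual information $b$ between action and payoff in one round. A short argument shows that the equivalence of [12] returns as soon as $b\ge1/\mathrm{poly}(n)$ (Theorem 4).

Our main result, Theorem 5, gives the exchange rate. For linear payoffs and black-box Lipschitz deviations, holding the leakage's contribution to the average regret down to $\eta$ costs as much as a fixed point problem in dimension $\Theta(1+b/\eta^2)$, up to polynomial factors. This cost does not grow with $n$.

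For example, fix $N$ and a large constant $L$, and allow a sufficiently large polynomial number of evaluations. Perfect secrecy gives regret $O(\sqrt T)$. One leaked bit per round makes the optimal regret $\Theta(T/\sqrt{\log T})$. Sublinear regret is achievable if and only if $b=o(\log T)$. To our knowledge, the only earlier general method that tolerates even one bit computes true approximate fixed points, at a cost exponential in $n$.

The algorithm plays what we call a *subgaussian fixed point*. This is a distribution under which $\phi(x)-x$ may be long, but is very unlikely to correlate with any given direction. The lower bound concerns black-box evaluations. The upper bound covers linear payoffs, and extends to concave functions of one linear form in the market setting of Corollary 3. We leave open whether a dimension-free bound holds for all concave payoffs.

The contrast between public and secret choices also appears in forecasting, where Foster and Hart [10] use fixed points to handle fully leaked forecasts. Limited or leaked randomness in repeated matrix games is studied in [14, 18]. Anagnostides et al. [1] obtain hardness for a different relaxation of fixed points by bounding the support size. None of these works gives a trade-off between leakage and computation.

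We borrow several ingredients. The outer reduction is from [12], and the information inequality is that of Russo and Zou [17]. Cohen, DeVore, Petrova and Wojtaszczyk [8] combined random projection with Lipschitz extension to build stable encodings. Experts indexed by their update times are due to Ben-David, Pál and Shalev-Shwartz [4]. Our hard maps follow the hidden path method of Hirsch, Papadimitriou and Vavasis [13], whose randomized and Euclidean versions appear in [2, 7, 16]. We give a full construction because we need the joint dependence on $L$ and the dimension.

## 2 Preliminaries

### 2.1 No regret algorithms and leakage

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

An *instance* consists of a compact convex set $K\subseteq\mathbb R^n$ of diameter at most 1, with $0\in K$, and a set $\Phi$ of at most $N$ continuous maps $K\to K$. An algorithm has oracles for the Euclidean projection $\Pi$ onto $K$ and for evaluating each map. It knows the horizon $T$ and, when relevant, a Lipschitz bound $L\ge2$.

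Running times count real arithmetic, sampling and oracle calls at unit cost, and treat convex quadratic programs as exactly solvable in polynomial time. Evaluation counts do not depend on these conventions.

In round $t$ the algorithm draws $x_t\in K$, and the adversary returns $u_t$ with $|u_t|\le1$. The payoff function is $\langle u_t,\cdot\rangle$, and
$$\mathrm{Regret}_\Phi(T)=\max_{\phi\in\Phi}\sum_{t=1}^T\langle u_t,\phi(x_t)-x_t\rangle .$$
Let $H_t=(x_s,u_s)_{s<t}$ be the history before round $t$.

**Definition 1** ($b$-leaky adversary). *An adversary specifies, for every history, a randomized map from $x_t$ to $u_t$. It is $b$-leaky if each of these maps has Shannon capacity at most $b$ nats. In particular, $I(x_t;u_t\mid H_t)\le b$ for every algorithm.*

The adversary knows the instance. The case $b=0$ is the usual model of mixed strategies, and $b=\infty$ corresponds to the model of [12]. An adversary who sees any $k$ bits of its choice about $x_t$ is $(k\ln2)$-leaky. One who sees everything, but uses only $M$ payoff vectors, is $(\ln M)$-leaky. A map has capacity at most $b$ if all its output distributions are within KL divergence $b$ of one fixed distribution.

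We use the standard guarantee for exponential weights.

**Theorem 1** ([6]). *For every sequence $r_1,\dots,r_T\in[-1,1]^N$, exponential weights produces distributions $\alpha_t$, each depending only on $r_1,\dots,r_{t-1}$, such that*
$$\max_j\sum_t r_t(j)-\sum_t\langle\alpha_t,r_t\rangle\le C\sqrt{T\log N}.$$

### 2.2 Fixed points

Let $\mathrm{CH}(\Phi)$ be the set of convex combinations of maps in $\Phi$. When $\phi$ is understood, write $v(x)=\phi(x)-x$ for its *displacement*. Note that $|v(x)|\le1$.

A *randomized FPTAS for fixed points* takes $\phi\in\mathrm{CH}(\Phi)$ and $\varepsilon>0$, and returns $x$ with $|v(x)|\le\varepsilon$ in expected time $\mathrm{poly}(n,N,1/\varepsilon)$.

**Definition 2** (Subgaussian fixed point). *A distribution $\mu$ on $K$ is a $(\sigma,\varepsilon)$-fixed point of $\phi$ if, for all $|u|\le1$ and $\lambda\ge0$,*
$$\mathbb E_{x\sim\mu}\,e^{\lambda\langle u,v(x)\rangle}\le e^{\varepsilon\lambda+\sigma^2\lambda^2/2}.$$

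Mixtures of $(\sigma,\varepsilon)$-fixed points are again $(\sigma,\varepsilon)$-fixed points. For $\sigma=0$, the definition says that $\mu$ is supported on $\varepsilon$-approximate fixed points. For $\sigma=1$, by Hoeffding's lemma, it says only that $|\mathbb E\,v|\le\varepsilon$.

### 2.3 Gaussian estimates

For a real random variable $X$, define the norm $\|X\|_\psi=\inf\{s>0:\mathbb E\,e^{X^2/s^2}\le2\}$. Let $g$ be a standard Gaussian vector. For a bounded set $Y=-Y$, let $w(Y)=\mathbb E\sup_{y\in Y}\langle g,y\rangle$. The following facts are in [19, Sections 2.5, 2.6, 5.2, 7.4 and 9.1].

- **(F1)** If $\Pr[|X|>s]\le Ce^{-cs^2/a^2}$ for all $s>0$, then $\mathbb E\,e^{\lambda(X-\mathbb EX)}\le e^{C'a^2\lambda^2}$ for all $\lambda$, where $C'$ depends only on $c,C$.
- **(F2)** If $f$ is $a$-Lipschitz, then $\|f(g)-\mathbb Ef(g)\|_\psi\le Ca$.
- **(F3)** A 1-separated subset of $Y$ has at most $e^{Cw(Y)^2}$ points (Sudakov).
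- **(F4)** If $G$ is a $d\times n$ matrix with independent $\mathcal N(0,1/d)$ entries, then $\mathbb E\sup_{y\in Y}\big||Gy|-|y|\big|\le Cw(Y)/\sqrt d$ (see also [15]).

## 3 From subgaussian fixed points to no regret and equilibria

We use the reduction of [12], with distributions in place of points. Run exponential weights on $\Phi$ with rewards $r_t(\phi)=\langle u_t,\phi(x_t)-x_t\rangle$. In round $t$, form $\phi_t=\sum_\phi\alpha_t(\phi)\phi$. Using fresh randomness, compute a $(\sigma,\varepsilon)$-fixed point of $\phi_t$ and draw $x_t$ from it.

**Theorem 2.** *Against every $b$-leaky adversary, this algorithm satisfies*
$$\mathbb E\,\mathrm{Regret}_\Phi(T)\le C\sqrt{T\log N}+T\big(\varepsilon+\sigma\sqrt{2b}\big).$$

*Proof.* Let $v_t$ be the displacement of $\phi_t$. By Theorem 1, every realization satisfies
$$\mathrm{Regret}_\Phi(T)\le C\sqrt{T\log N}+\sum_t\langle u_t,v_t(x_t)\rangle.\tag{1}$$

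Condition on $H_t$. This fixes $\phi_t$, and the law of $x_t$ is a mixture of $(\sigma,\varepsilon)$-fixed points of $\phi_t$. Let $x'$ be a copy of $x_t$ independent of $u_t$. For $\lambda>0$, the Donsker–Varadhan inequality gives
$$\lambda\,\mathbb E\langle u_t,v_t(x_t)\rangle\le I(x_t;u_t)+\ln\mathbb E\,e^{\lambda\langle u_t,v_t(x')\rangle}\le b+\varepsilon\lambda+\sigma^2\lambda^2/2 .$$
Divide by $\lambda$, take the infimum over $\lambda$, and substitute in (1). $\square$

As an application, consider a variant of the stock market game of [12] in which investors may move the market arbitrarily. There are $m$ players, each with an instance $(K_i,\Phi_i)$ of $L$-Lipschitz deviations. A profile $x$ determines a market outcome $y(x)\in\{1,\dots,M\}$ through an unknown, possibly discontinuous function.

Player $i$ receives $f_{i,y}(x_i)=h_{i,y}(\langle w_{i,y},x_i\rangle)$ and observes its gradient. Here $|w_{i,y}|\le1$, and $h_{i,y}$ is concave and differentiable with $|h'_{i,y}|\le1$. After scaling, this includes logarithmic wealth with returns bounded away from zero.

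Call a distribution on profiles an *$\eta$-approximate price-taking $\Phi$-equilibrium* if, for all $i$ and $\phi\in\Phi_i$,
$$\mathbb E\big[f_{i,y(x)}(\phi(x_i))-f_{i,y(x)}(x_i)\big]\le\eta .$$
Thus deviations are judged at the outcome that actually occurred.

**Corollary 3.** *For $0<\eta\le1$, there are uncoupled dynamics whose empirical distribution after $T=O(\eta^{-2}\log 2mN)$ rounds is such an equilibrium with probability at least $2/3$. Each player makes $NT^4(2M)^{O(\eta^{-2}\log L)}$ evaluations in expectation, independently of the dimension.*

*Proof.* Each player runs the algorithm above with $u_t$ equal to her observed gradient. By concavity, (1) bounds her regret for the payoffs $f_{i,y}$.

Her gradient is a multiple, by a factor in $[-1,1]$, of some $w_{i,y}$. So the $t$-th term in (1) is at most $\max_y|\langle w_{i,y},v_t(x_t)\rangle|$. By Definition 2 and Jensen's inequality, this has conditional mean at most $\varepsilon+\sigma\sqrt{2\ln2M}$.

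Use Lemma 10 below with $\varepsilon=T^{-1/2}$ and $d=\lceil C\eta^{-2}\ln2M\rceil$. Azuma's inequality and a union bound over the players finish the proof. $\square$

## 4 The trade-off between leakage and fixed point computation

We begin with the qualitative statement. Call an algorithm an *efficient no regret algorithm* if it has expected running time $\mathrm{poly}(n,N,T)$ and expected regret at most $\mathrm{poly}(n,N)\,T^{1-\beta}$ for some constant $\beta>0$.

**Theorem 4.** *Fix a family of instances and any $b\ge1/\mathrm{poly}(n)$. The family has an efficient randomized no regret algorithm against $b$-leaky adversaries if and only if it has a randomized FPTAS for fixed points.*

*Proof.* Given an FPTAS, play a $T^{-1/2}$-approximate fixed point of $\phi_t$ and apply (1), as in [12].

Conversely, let $\phi\in\mathrm{CH}(\Phi)$ and $\delta=\min\{1,\sqrt b\}$. Simulate the following adversary. It picks a uniform coordinate $j$ and returns $\pm e_j$, where the sign has mean $\delta\,\mathrm{sign}(v(x_t)_j)$. Its output is within KL divergence $\delta^2$ of the uniform distribution on $\{\pm e_1,\dots,\pm e_n\}$, so it is $b$-leaky.

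The expected gain of $\phi$ given $x_t$ is $\delta\|v(x_t)\|_1/n\ge\delta|v(x_t)|/n$. Since $\phi$ is a convex combination of maps in $\Phi$,
$$\mathbb E\min_t|v(x_t)|\le\frac{n}{\delta T}\,\mathbb E\,\mathrm{Regret}_\Phi(T).$$
For some $T=\mathrm{poly}(n,N,1/\varepsilon)$ the right side is at most $\varepsilon/2$. A run then contains an $\varepsilon$-approximate fixed point with probability at least $1/2$. Repeat until one is found. $\square$

Our main theorem is the quantitative version.

**Theorem 5.** *There are absolute constants $c,C,L_0$ such that the following hold for linear payoffs, $L$-Lipschitz deviations and every integer $d\ge1$.*

*(a) Let $L\ge L_0$ and $T\le Q\le L^d/11$. Suppose a randomized algorithm makes at most $Q$ evaluations in expectation. For every $b\ge0$, there are an instance with one deviation in dimension $36d+5$ and a $b$-leaky adversary for which*
$$\mathbb E\,\mathrm{Regret}_\Phi(T)\ge cT\min\{1,\sqrt{b/d}\}.$$

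*(b) Let $L\ge2$. There is an algorithm that makes at most $NT^4L^{Cd}$ evaluations and takes time $(Ld)^{Cd}\mathrm{poly}(n,N,T)$, both in expectation. For every $b$ and every $b$-leaky adversary, it guarantees*
$$\mathbb E\,\mathrm{Regret}_\Phi(T)\le CT\sqrt{b/d}+C\sqrt{T\log2N}.$$

To obtain the formula in the abstract, let $L\ge L_0\ge11$ and $Q\ge(NTL)^{\max\{8,2C\}}$. Apply (a) with $d=\lceil\log(11Q)/\log L\rceil$ and (b) with $d=\lfloor\log Q/(2C\log L)\rfloor$. Both values are $\Theta(\log Q/\log L)$, and the regret never exceeds $T$.

### 4.1 Leakage forces fixed point computation

**Lemma 6.** *Let $L\ge L_0$, and let $K$ be the ball of diameter 1 about the origin in dimension $36d+5$. There is a distribution over $L$-Lipschitz maps $K\to K$ with the following property. For any randomized algorithm making at most $L^d$ evaluations, with probability at least $9/10$ every evaluated point has $|v(x)|=1/6$.*

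*Proof.* We hide a long random curve and let it carry the fixed points to its far end. Let $h>0$ be smaller than a suitable absolute constant. Its value is chosen below.

*The curve.* Write the space as an orthogonal sum $\mathbb Re\oplus E_0\oplus\dots\oplus E_3$, with $|e|=1$ and $\dim E_i=9d+1$. Let $P=\lceil L^d\rceil+1$. For $j\le0$ put $p_j=(j+1)e$. For $1\le j\le P+1$, draw $p_j$ independently and uniformly from the unit sphere of $E_{j\bmod4}$. For each integer $j\le P$, define *arc $j$* by
$$\gamma(j+s)=\tfrac12(1-s)^2p_{j-1}+(\tfrac12+s-s^2)p_j+\tfrac12s^2p_{j+1},\qquad 0\le s\le1 .$$
The derivative $\gamma'$ is nonzero and 3-Lipschitz. For $t\le0$ we have $\gamma(t)=(t+\frac12)e$, so the curve passes through the origin. Write $\tau=\gamma'/|\gamma'|$.

There is an absolute constant $c_0>0$ such that:

1. $|\gamma(t)-\gamma(t')|\ge c_0|t-t'|$ for $t,t'$ on the same arc or on adjacent arcs.
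2. For $t\ge0$, the segment from $\tau(t)$ to $\gamma(t)$ has distance at least $c_0$ from the origin.

Property 1 follows by compactness. Two adjacent arcs form an injective regular curve, and there are only finitely many congruence types.

For property 2, consider an arc $j\ge1$. In the orthonormal triple $p_{j-1},p_j,p_{j+1}$, the coefficients of $\gamma$ sum to 1 and those of $\gamma'$ sum to 0. Hence the two vectors are linearly independent. On arc 0, their determinant in the basis $e,p_1$ is $(s+s^2)/2$, and at $s=0$ they point the same way. So the segment never contains the origin, and compactness applies again.

On arc $j\ge1$, the component in $E_{j\bmod4}$ is $ap_j$ with $a\ge1/2$. Therefore, for $\delta<1/2$:

> $(*)$ If $x$ is within $\delta$ of arc $j\ge1$, then the component of $x$ in $E_{j\bmod4}$ is nonzero, and its normalization is within $4\delta$ of $p_j$.

A random $p_j$ lies within $24h$ of a given unit vector with probability at most $\beta=(Ch)^{9d}$. Let $\mathcal G$ be the event that $p_1,\dots,p_{P+1}$ are pairwise more than $24h$ apart. It fails with probability at most $(P+1)^2\beta$, in which case we take the identity as our map.

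On $\mathcal G$, nonadjacent arcs are more than $6h$ apart. If the later arc has index at least 1, this follows from $(*)$. Otherwise their $e$-coordinates differ by at least 1.

*Nearest points.* Assume $\mathcal G$. Let $x,x'$ be within $2h$ of the curve, with $|x-x'|\le h$ and nearest points $\gamma(t),\gamma(t')$. These lie on the same arc or on adjacent arcs. Put $\Delta=\gamma(t')-\gamma(t)$. First-order optimality and Taylor's formula give
$$\langle x-\gamma(t),\Delta\rangle\le3h(t-t')^2,\qquad\langle x'-\gamma(t'),-\Delta\rangle\le3h(t-t')^2 .$$
Add these and use property 1 with $12h\le c_0^2$. The result is $|\Delta|\le2|x-x'|$. So the nearest point is unique, and both it and its unit tangent change by $O(|x-x'|)$.

*The map.* Define $F(x)=-x$ if $x$ is farther than $2h$ from the curve. Otherwise let $z$ be the nearest point, $\tau$ its unit tangent and $r=|x-z|$. Let $A$ be piecewise linear in $r$, with values $\tau,-\tau,-z$ at $r=0,h,2h$. Let $\chi$ be $2\langle z,e\rangle+2$ clipped to $[0,1]$, and set
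$$F(x)=(z-x)+\chi A-(1-\chi)z .$$
The two definitions agree at $r=2h$. Hence $F$ is $O(1/h)$-Lipschitz. Also, $F(x)=-x$ for $|x|\ge2$.

We claim that $|F(x)|\ge h/4$ unless $x$ is within $2h$ of arc $P$. Far from the curve, $|F(x)|=|x|>2h$. Near the curve, $z-x$ is orthogonal to $\tau$, and there are three cases.

- On the straight part, $F$ is $z-x$ plus a multiple of $\tau=e$. If $r<h/4$, that multiple is at least $1/2$.
- On the remaining part with $r\le h$, we have $|F|^2=r^2+(1-2r/h)^2\ge h^2/16$.
- On the remaining part with $h\le r\le2h$, property 2 gives $|F|\ge c_0-2h\ge h$.

Now let $\phi(x)=x+F(x)/\max\{|F(x)|,h/4\}$. This maps the ball of radius 3 into itself and is $C/h^2$-Lipschitz. Its displacement has length exactly 1, except within $2h$ of arc $P$. Take $h=\sqrt{C/L}$. Shrinking the space by a factor of 6 then gives the required map.

*Evaluations.* We work before shrinking. Call the $i$-th query *lucky* if it is within $2h$ of an arc $j>i$.

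Consider a modified experiment in which the $i$-th query is answered using only the arcs up to $i$, with any ties broken by a fixed rule. There, the $i$-th query depends only on the algorithm's coins and on $p_1,\dots,p_i$. By $(*)$ it is lucky with probability at most $P\beta$.

On $\mathcal G$, the two experiments agree until the first lucky query. If no query is lucky, then none is within $2h$ of arc $P$, because there are fewer than $P$ queries. The failure probability is therefore at most $((P+1)^2+P^2)\beta\le20L^{2d}\beta$. For large $L_0$ we have $\beta\le L^{-3d}$, and this is at most $1/10$. $\square$

**Lemma 7.** *For $n\ge41$, every map $\phi$ and every $b\ge0$, there is a $b$-leaky adversary that evaluates $\phi$ only at $x_t$ and satisfies*
$$\mathbb E[\langle u_t,v(x_t)\rangle\mid H_t,x_t]\ge c\min\{1,\sqrt{b/n}\}\,|v(x_t)| .$$

*Proof.* Let $\hat v=v(x_t)/|v(x_t)|$, with $\hat v=0$ at a fixed point. The adversary returns the normalization of $g+\sqrt{2b}\,\hat v$. Before normalization, this vector is within KL divergence $b$ of $g$. So the adversary is $b$-leaky.

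Its expected gain is $f(\sqrt{2b})\,|v(x_t)|$, where
$$f(s)=\mathbb E\frac{s+g_1}{\sqrt{(s+g_1)^2+R^2}},\qquad f'(s)=\mathbb E\frac{R^2}{((s+g_1)^2+R^2)^{3/2}},$$
and $R^2\sim\chi^2_{n-1}$ is independent of $g_1$. With constant probability, $|g_1|\le1$ and $n/4\le R^2\le4n$. Hence $f'(s)\ge c/\sqrt n$ for $0\le s\le\sqrt n$. Since $f(0)=0$ and $f$ is increasing, the claim follows. $\square$

*Proof of Theorem 5(a).* Draw $\phi$ from Lemma 6 and run the algorithm against the adversary of Lemma 7. Stop the simulation if the algorithm tries to make more than $10Q$ evaluations. This happens with probability at most $1/10$.

The simulation makes at most $10Q+T\le L^d$ evaluations, including one at each played point. So with probability at least $4/5$, all $T$ played points have $|v(x_t)|=1/6$. Lemma 7 gives the claimed regret on average over $\phi$, and hence for some $\phi$. $\square$

### 4.2 Low-dimensional fixed points suffice

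We first record a computable form of Kirszbraun's extension theorem. Explicit versions are known (see [3]), and we include a short proof.

**Lemma 8.** *Let $\mathcal P\subset\mathbb R^n$ be finite, and let $z_p\in\mathbb R^d$ satisfy $|p-p'|\le|z_p-z_{p'}|$ for all $p,p'\in\mathcal P$. There is a 1-Lipschitz map $D:\mathbb R^d\to\mathbb R^n$ with $D(z_p)=p$ that can be evaluated by convex quadratic programming.*

*Proof.* For a distribution $\lambda$ on $\mathcal P$, put $y_\lambda=\sum_p\lambda_pp$ and $z_\lambda=\sum_p\lambda_pz_p$. Define $D(z)=y_\lambda$, where $\lambda$ minimizes the convex quadratic
$$J_z(\lambda)=\sum_p\lambda_p(|z_p|^2-|p|^2)+|y_\lambda|^2+|z_\lambda|^2-4\langle z,z_\lambda\rangle+2|z|^2 .$$

Let $\lambda,\lambda'$ be minimizers for $z,z'$. Each of $J_z(\lambda')-J_z(\lambda)$ and $J_{z'}(\lambda)-J_{z'}(\lambda')$ is at least $|y_\lambda-y_{\lambda'}|^2+|z_\lambda-z_{\lambda'}|^2$. Their sum is
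$$4\langle z-z',z_\lambda-z_{\lambda'}\rangle\le2|z-z'|^2+2|z_\lambda-z_{\lambda'}|^2 .$$
Thus $D$ is well defined and 1-Lipschitz.

Writing $\mathrm{Var}$ for the mean squared distance from the mean,
$$J_z(\lambda)=\mathrm{Var}_\lambda(z_p)-\mathrm{Var}_\lambda(p)+2|z_\lambda-z|^2 .$$
A variance is half the mean squared distance between two independent samples, so $J_z\ge0$ by hypothesis. At $z=z_p$ the point mass on $p$ attains 0. Hence $D(z_p)=p$. $\square$

The next lemma is the dimension reduction. Given any distribution of test directions, it makes the displacement small in almost all of them by searching over only $d+1$ parameters. The vector $a$ will be used to control the mean displacement.

**Lemma 9.** *There are absolute constants $c_1,C_1$ with the following property. Let $\phi:K\to K$ be $L$-Lipschitz, let $\rho$ be a finitely supported distribution on the unit ball, and let $a\in\mathbb R^n$. One can find $x\in K$ with*
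$$\mathrm{cost}(x):=\mathbb E_{u\sim\rho}\,e^{c_1d\langle u,v(x)\rangle^2}+\langle a,v(x)\rangle\le C_1$$
*in an expected number of trials at most $L^{Cd}(1+|a|)^2$. Each trial uses one evaluation of $\phi$ and time $(2d)^{Cd}\mathrm{poly}(n,|\mathrm{supp}\,\rho|)$.*

*Proof.* *Step 1: a convex body of small width.* Define a norm on $\mathbb R^n$ by
$$\|v\|=\sqrt d\,\big\|\langle u,v\rangle\big\|_{\psi,\,u\sim\rho}+|v|/\sqrt n .$$
Let $Y$ be the unit ball of the dual norm, so that $\|v\|=\max_{y\in Y}\langle y,v\rangle$. The body $Y$ lies between the Euclidean balls of radii $n^{-1/2}$ and $3\sqrt d$.

Put $B=\mathbb E_{u\sim\rho}e^{\langle u,g\rangle^2/4}\ge1$. Then $\mathbb E_gB\le\sqrt2$. By Jensen's inequality, $\mathbb E_{u\sim\rho}e^{\langle u,g\rangle^2/(4B)}\le B^{1/B}\le2$. Hence $\|\langle u,g\rangle\|_{\psi,\,u\sim\rho}\le2\sqrt B$, and
$$w(Y)=\mathbb E\|g\|\le4\sqrt d .$$
This bound holds for every $\rho$ and every $n$.

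*Step 2: describing $Y$ with $d$ parameters.* Draw $G$ as in (F4). For an absolute constant $\kappa\ge1$, with probability at least $1/2$,
$$\big||G(y-y')|-|y-y'|\big|\le\kappa\qquad\text{for all }y,y'\in Y.\tag{2}$$
The construction below is carried out for every $G$, and we analyze it assuming (2).

Consider the $(Cd)^d$ or fewer points $\zeta\in d^{-1/2}\mathbb Z^d$ of norm at most $3\sqrt d+\kappa+1$. For each, find $y_\zeta\in Y$ that minimizes $|Gy-\zeta|$ to within $1/2$. The support function of $Y$ is computable, so the ellipsoid method does this in polynomial time [11]. Greedily choose a maximal $2\kappa$-separated subset $\mathcal P$ of the points $y_\zeta$. By (F3), $|\mathcal P|\le e^{Cd}$.

For $y\in Y$, some $\zeta$ is within $1/2$ of $Gy$, and then (2) gives $|y-y_\zeta|\le3\kappa$. So $y$ is within $5\kappa$ of some $p\in\mathcal P$.

Put $z_p=2Gp$. By (2) and the separation, $|p-p'|\le|z_p-z_{p'}|$. Let $D$ be the map of Lemma 8. For each $y\in Y$ and its nearby $p$,
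$$|2Gy-z_p|\le12\kappa,\qquad|D(2Gy)-y|\le17\kappa.\tag{3}$$

*Step 3: one trial.* Define
$$x(z,\omega)=\Pi\big(D(z)+\omega a\big).$$
A trial draws a fresh $G$, a uniform $p\in\mathcal P$, a point $z\sim\mathcal N(z_p,I/d)$ and a uniform $\omega\in[0,2]$. It evaluates $\phi$ at $x(z,\omega)$ and tests the cost. It remains to bound the probability of success.

*Step 4: a distribution of small cost exists.* Let $\theta\in\mathbb R^n$ and $x=\Pi(\theta)$. Since $\phi(x)\in K$, we have $\langle\theta-x,\phi(x)-x\rangle\le0$. Hence
$$\langle\theta,v(\Pi(\theta))\rangle\le1.\tag{4}$$

Put $\xi=1/(L\sqrt d\,(1+|a|))$. For $(y,s)\in Y\times[0,1]$, let $\nu_{y,s}$ be the law of independent variables
$$Z\sim\mathcal N\big(2Gy,\,I/(L^2d)\big),\qquad\Omega\sim\mathrm{Unif}[s,s+\xi].$$
Let $V=v(x(Z,\Omega))$ and $\bar v(y,s)=\mathbb EV$. The function $\bar v$ is continuous.

Apply Kakutani's theorem to the correspondence that sends $(y,s)$ to the maximizers of $\langle y'+s'a,\bar v(y,s)\rangle$ over $(y',s')\in Y\times[0,1]$. At a fixed point $(y,s)$, (3) and (4) give
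$$\|\bar v\|+\max\{0,\langle a,\bar v\rangle\}=\mathbb E\langle y+sa,V\rangle\le1+\mathbb E|D(Z)-y|+\xi|a|\le17\kappa+2.\tag{5}$$

Next we bound the fluctuations of $V$. The map $v$ is $2L$-Lipschitz, and $\Pi$ and $D$ are 1-Lipschitz. Replacing $\Omega$ by $s$ therefore changes $V$ by at most $2/\sqrt d$. After this replacement, $V$ is a $(2/\sqrt d)$-Lipschitz function of a standard Gaussian vector. By (F2), $\|\langle u,V-\bar v\rangle\|_\psi\le C/\sqrt d$ for every fixed $|u|\le1$.

Now draw $u\sim\rho$ independently of $V$. By (5), $\|\langle u,\bar v\rangle\|_\psi\le(17\kappa+2)/\sqrt d$. The triangle inequality on the product space gives $\|\langle u,V\rangle\|_\psi\le C/\sqrt d$. So $\mathbb E\,e^{c_1d\langle u,V\rangle^2}\le2$ for a small absolute constant $c_1$.

Together with (5), this shows that the expected cost under $\nu_{y,s}$ is at most $C_1-1$, where $C_1=17\kappa+5$. The cost is always at least $-|a|$. Therefore
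$$\nu_{y,s}[\mathrm{cost}\le C_1]\ge\frac1{C_1+|a|}.\tag{6}$$

*Step 5: a trial reaches this distribution.* With probability at least $e^{-Cd}$, the trial picks the point $p$ that (3) associates with $y$. Given this choice, the density of $\nu_{y,s}$ with respect to the trial's law of $(z,\omega)$ is at most
$$L^d\exp\Big(\frac{d\,|2Gy-z_p|^2}{2(1-L^{-2})}\Big)\cdot\frac2\xi\le L^{Cd}(1+|a|).$$
Combine this with (6) and the probability of (2). Since $L\ge2$, a trial succeeds with probability at least $L^{-Cd}(1+|a|)^{-2}$. $\square$

Lemma 9 handles most directions under one distribution. We now use it repeatedly to handle every direction.

**Lemma 10.** *Let $\phi:K\to K$ be $L$-Lipschitz, $d\ge1$ and $0<\varepsilon\le1$. A finitely supported $(C/\sqrt d,\varepsilon)$-fixed point of $\phi$ can be computed with $L^{Cd}\varepsilon^{-6}$ evaluations and in time $(Ld)^{Cd}\mathrm{poly}(n,1/\varepsilon)$, both in expectation.*

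*Proof.* We generate points $x_1,\dots,x_S$ with displacements $v_1,\dots,v_S$, and return the uniform distribution on them.

*Experts.* For each integer $\ell\ge0$ with $4^\ell\le d$, put $\theta_\ell=2^\ell/\sqrt d$ and $k_\ell=\lfloor\theta_\ell^{-2}\rfloor$. Let $S_\ell$ be the least power of two that is at least $d^22^{4^\ell}$. Let $S$ be the least power of two that is at least $2(C_1+1)/\varepsilon^2$ and at least every $S_\ell$. Then $S\le2^{Cd}/\varepsilon^2$.

Level $\ell$ divides the $S$ steps into consecutive blocks of length $S_\ell$, and starts afresh in each block. An *expert* for a block is a choice of at most $k_\ell$ of its steps, each with a sign. The expert holds a vector $w$, initially 0. After each chosen step $i$, it replaces $w$ by the projection of $w\pm\theta_\ell v_i$ onto the unit ball. The number $M_\ell$ of experts satisfies
$$\log_2M_\ell\le k_\ell\log_2(2S_\ell+1)\le Cd\log2d .$$

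For every $|u|\le1$, some expert satisfies $|\langle u-w,v_i\rangle|\le\theta_\ell$ at all but $k_\ell$ steps of the block. To see this, update exactly when the inequality fails, using the sign of $\langle u-w,v_i\rangle$. Each update decreases $|u-w|^2$ by at least $\theta_\ell^2$, so there are at most $k_\ell$ updates.

Say that an expert *scores* at step $i$ if $|\langle w,v_i\rangle|>\theta_\ell$, where $w$ is its vector before that step. Give each expert initial weight 1, and double its weight whenever it scores. Let $\rho_i^\ell$ be the distribution of the experts' vectors under the normalized weights before step $i$.

*Choosing the points.* Put $\rho_i=\sum_\ell2^{-\ell-1}\rho_i^\ell$, with the remaining mass on the zero vector, and put $a_i=\sum_{j<i}v_j$. Both depend only on earlier steps. Obtain $x_i$ from Lemma 9 with $\rho_i$ and $a_i$.

Let $B_i=\mathbb E_{w\sim\rho_i}e^{c_1d\langle w,v_i\rangle^2}$. We have $\sum_i\langle a_i,v_i\rangle=\frac12|\sum_iv_i|^2-\frac12\sum_i|v_i|^2$. Summing the costs therefore gives
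$$\sum_iB_i+\tfrac12\Big|\sum_iv_i\Big|^2\le(C_1+1)S.\tag{7}$$
In particular, the mean displacement has length at most $\varepsilon$.

*Tails.* Let $q_i^\ell$ be the weighted fraction of level $\ell$ experts that score at step $i$. By Markov's inequality,
$$q_i^\ell\le2^{\ell+1}e^{-c_14^\ell}B_i .$$
Step $i$ multiplies the total weight by $1+q_i^\ell$. So within a block, no expert scores more than $\log_2M_\ell+2\sum_iq_i^\ell$ times, where the sum is over that block.

Fix $|u|\le1$, and in each block take the expert that tracks $u$. If $|\langle u,v_i\rangle|>2\theta_\ell$, then this expert either updates or scores at step $i$. Summing over the blocks and using (7),
$$\frac1S\,\#\{i:|\langle u,v_i\rangle|>2\theta_\ell\}\le\frac{k_\ell+\log_2M_\ell}{S_\ell}+C2^\ell e^{-c_14^\ell}\le Ce^{-c4^\ell}.$$

For $2/\sqrt d\le s<1$, choose $\ell$ with $2\theta_\ell\le s<4\theta_\ell$. For a uniform index $i$, this gives
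$$\Pr\big[|\langle u,v_i\rangle|>s\big]\le Ce^{-cds^2}.$$
The bound is trivial for $s\ge1$, and it holds for $s<2/\sqrt d$ after enlarging $C$. By (F1) and the bound on the mean, the uniform distribution is a $(C/\sqrt d,\varepsilon)$-fixed point.

*Cost.* There are $S$ calls to Lemma 9. Each has $|a_i|\le S$ and $|\mathrm{supp}\,\rho_i|\le(2d)^{Cd}$. The expected number of evaluations is at most $S(1+S)^2L^{Cd}\le L^{C'd}\varepsilon^{-6}$, and the time bound follows in the same way. $\square$

*Proof of Theorem 5(b).* Every map in $\mathrm{CH}(\Phi)$ is $L$-Lipschitz and can be evaluated with $N$ oracle calls. Run the algorithm of Theorem 2, computing its distributions by Lemma 10 with $\varepsilon=T^{-1/2}$. Each round uses at most $NT^3L^{Cd}$ evaluations in expectation. Theorem 2 with $\sigma=C/\sqrt d$ gives the regret bound, for all $b$ at once. $\square$
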